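# ALMOST EVERYWHERE CONVERGENCE OF SPLITTING ALGORITHMS IN $L_p$ UNDER A COMPARISON PRINCIPLE: THE THRESHOLD $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity forward-backward algorithm is studied in $L_p$ for an inverse strongly accretive operator and an $m$-accretive operator whose sum has a zero and order preserving resolvents. For $2\le p<\infty$, the iterates are dominated and converge almost everywhere, provided that the parameters are sufficiently regular, the errors decay fast enough, and the contraction preserves order and has constant below $1-1/p$. For every $1<p<2$, they can be unbounded on a set of positive measure while converging in norm. The same threshold holds for order preserving resolvents and for Halpern's iteration of order preserving nonexpansive mappings.

*Mathematics Subject Classification.* 47H06, 47H09, 47J25, 47A35.

*Key words and phrases.* Accretive operator, almost everywhere convergence, maximal inequality, resolvent, zero point.

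## 1. Introduction

Let $A$ be inverse strongly accretive and $B$ be $m$-accretive in a Banach space. The forward-backward method for the problem $0\in(A+B)z$ goes back, in Hilbert spaces, to Lions and Mercier [11] and Passty [13]. Banach space versions were given by López, Martín-Márquez, Wang and Xu [12]. Bin Dehaish, Qin, Latif and Bakodah [2] proved strong convergence of the algorithm

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n(I+r_nB)^{-1}(x_n-r_nAx_n+e_n),\tag{1.1}$$

where $f$ is a contraction, and noted that their theorem covers every $L_p$ with $1<p<\infty$.

In $L_p$ the iterates are functions, and norm convergence does not say whether the computed values $x_n(\omega)$ approach $z(\omega)$. This question contains the pointwise ergodic theorem. Indeed, Halpern's iteration [6]

$$x_0=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n\tag{1.2}$$

produces the Cesàro means of $T^nu$ when $T$ is linear and $\alpha_n=1/(n+2)$.

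For positive linear contractions of $L_p$, $1<p<\infty$, these means converge almost everywhere by Akcoglu's theorem [1], which Irmisch [7] extended to $(C,a)$ means with $ap>1$. A proof of Akcoglu's maximal inequality without dilations appears in [18]. Nonlinear order preserving mappings were studied by Krengel and Lin [10], and Krengel [9] showed that their Cesàro means need not converge almost everywhere. The closest positive result is that of Wittmann [15]; see also [8]. It concerns recursively defined averages for certain order preserving mappings that are nonexpansive in both $L_1$ and $L_\infty$.

This paper assumes nonexpansiveness in a single $L_p$, as in [2], and finds a threshold that is absent from both the norm theory and the linear theory. Suppose that $A+B$ has a zero and order preserving resolvents.

- If $p\ge2$, then (1.1) converges almost everywhere, under conditions on $f$, the parameters and the errors that are stronger than those of [2] (Theorem 3.4). Neither the forward step nor the backward step has to preserve order.
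- If $1<p<2$, this fails for every choice of parameters allowed in [2], even with $A=0$, constant $f$ and no errors (Theorem 3.5).
- For $m$-accretive operators with a zero and order preserving resolvents, the best constant in the maximal inequality for $N$ resolvents is at most $p/(p-1)$ if $p\ge2$. It has exact order $N^{2/p-1}$ if $p<2$ (Corollary 3.3 and Theorem 3.6).

Two classical ideas are used: the energy minimizing property of the least concave majorant, and Garsia's proof [5] of Hopf's maximal lemma. They are connected by formula (2.7), whose weight is positive and integrable at zero exactly when $p>2$.

Section 2 contains the tools, Section 3 the convergence and divergence theorems, and Section 4 two applications.

## 2. Preliminaries

Throughout, $E$ is the real space $L_p(\Omega,\mu)$, where $\mu$ is $\sigma$-finite and $1<p<\infty$. Inequalities between functions hold almost everywhere. We write $x^\pm=\max\{\pm x,0\}$, $x\vee y=\max\{x,y\}$ and $\langle x,y\rangle=\int xy\,d\mu$. The duality mappings are $\mathfrak J_p(x)=|x|^{p-2}x$ and $\mathfrak J(x)=\|x\|^{2-p}\mathfrak J_p(x)$.

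A mapping $T$ is *order preserving* if $x\le y$ implies $Tx\le Ty$. Its fixed point set is $F(T)$. A *$\kappa$-contraction* is a $\kappa$-Lipschitz mapping with $0\le\kappa<1$.

We say that $x_n\to z$ *in order* if $\sup_n|x_n|\in E$ and $x_n\to z$ almost everywhere. Equivalently, the functions $d_k=\sup_{n\ge k}|x_n-z|$ belong to $E$ and tend to $0$ in norm. A continuous order preserving $T:E\to E$ preserves this convergence, since $|Tx_n-Tz|\le T(z+d_k)-T(z-d_k)$ for $n\ge k$.

An operator $G\subset E\times E$ is *accretive* if $\langle u-v,\mathfrak J(x-y)\rangle\ge0$ whenever $u\in Gx$ and $v\in Gy$. It is *$m$-accretive* if, in addition, $I+\lambda G$ is onto for all $\lambda>0$. Its resolvents $J^G_\lambda=(I+\lambda G)^{-1}$ are then nonexpansive, and the resolvent identity gives

$$\|J^G_\lambda x-J^G_\nu x\|\le|1-\nu/\lambda|\,\|x-J^G_\lambda x\|.\tag{2.1}$$

We say that $G$ satisfies the *comparison principle* if all its resolvents preserve order. For $p\ge2$, a mapping $A:C\to E$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if

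$$\langle Ax-Ay,\mathfrak J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$

**Lemma 2.1** ([14, 17]). *Let $F\ne\emptyset$ be the fixed point set of a nonexpansive mapping of $E$, or the zero set of an $m$-accretive operator $G$. For each contraction $f:E\to E$, there is exactly one point $z=z(F,f)\in F$ such that*

$$\langle f(z)-z,\mathfrak J_p(y-z)\rangle\le0,\qquad\forall y\in F.\tag{2.2}$$

*If $F=G^{-1}(0)$ and $f\equiv u$, then $J_\lambda^Gu\to z$ in norm as $\lambda\to\infty$.*

**Lemma 2.2** ([2, Theorem 3.3], with $A=0$ and $e_n=0$). *Let $B$ be $m$-accretive with a zero, and let $f:E\to E$ be a contraction. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, and assume that*

$$\begin{gathered}\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1,\\0<\inf r_n\le\sup r_n<\infty,\qquad r_{n+1}-r_n\to0.\end{gathered}\tag{2.3}$$

*Then (1.1), with $A=0$ and $e_n=0$, converges in norm to $z(B^{-1}(0),f)$.*

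**Lemma 2.3.** *Let $p\ge2$ and let $C\subset E$ be closed and convex. Let $A:C\to E$ be $\alpha$-inverse strongly accretive, and let $B$ be $m$-accretive with $D(B)\subset C$. Then $A+B$ is $m$-accretive. For $0<r,s\le2\alpha/(p-1)$, the mapping $S_r=J_r^B(I-rA)$ is nonexpansive, its fixed points are the zeros of $A+B$, and*

$$\|S_rx-S_sx\|\le|1-s/r|\,\|x-S_rx\|.\tag{2.4}$$

*Proof.* For $p\ge 2$, the mapping $\mathfrak J$ is Lipschitz and $\|x+y\|^2\le\|x\|^2+2\langle y,\mathfrak Jx\rangle+(p-1)\|y\|^2$; see [16]. Hence $I-rA$ and $S_r$ are nonexpansive. The assertion about fixed points is immediate. If $v=S_rx$, then $v=J_s^B(v+\frac sr(x-v)-sAx)$, which gives (2.4).

The sum $A+B$ is accretive. Given $u\in E$ and $\lambda>0$, put $t=r/(\lambda+r)$. The mapping

$$x\mapsto J^B_{t\lambda}\big(tu+(1-t)(x-rAx)\big)\tag{2.5}$$

is a contraction of $C$, and its fixed point satisfies $u\in x+\lambda(A+B)x$. □

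The next two lemmas are the main tools. For $t\in(0,\infty)^N$ and $\xi\in\mathbb R^N$, put

$$H_t(\xi)=\int_0^\infty\max_i(\xi_i-bt_i)^+\,b^{p-2}\,db.$$

**Lemma 2.4.** *Let $1<p<\infty$, and let $T:E\to E$ be order preserving and nonexpansive with $T0=0$. Then, for $x_1,\dots,x_N\in E$,*

$$\int_\Omega H_t(Tx_1,\dots,Tx_N)\,d\mu\le\int_\Omega H_t(x_1,\dots,x_N)\,d\mu.$$

*Proof.* Let $\tau_1<\dots<\tau_m$ be the distinct values of the $t_i$, and let $\tau_0=0$. Call $(\eta_0,\dots,\eta_m)$ *admissible* for $\xi$ if $\eta_0=0$ and $\eta_k\ge\xi_i$ whenever $\tau_k=t_i$. In that case,

$$h(b):=\max_i(\xi_i-bt_i)^+\le\max_{0\le k\le m}(\eta_k-b\tau_k)\le\sum_{k=1}^m\big(\eta_k-\eta_{k-1}-b(\tau_k-\tau_{k-1})\big)^+.\tag{2.6}$$

Since $\int_0^\infty(a-b\tau)^+b^{p-2}\,db=(a^+)^p\tau^{1-p}/(p(p-1))$, we obtain

$$H_t(\xi)\le\mathcal E(\eta):=\frac1{p(p-1)}\sum_{k=1}^m\frac{|\eta_k-\eta_{k-1}|^p}{(\tau_k-\tau_{k-1})^{p-1}}.$$

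Now choose $\eta_k=\inf_{b\ge0}(b\tau_k+h(b))$. This vector is admissible and gives equality in the first inequality of (2.6). Its entries are the values at $\tau_k$ of a nondecreasing concave function. Thus the positive terms of the sum in (2.6) form an initial segment, and the second inequality is also an equality. As the increments of $\eta$ are nonnegative, $H_t(\xi)=\mathcal E(\eta)$.

Make this choice pointwise for $\xi=(x_i(\omega))_i$. The infimum may be taken over rational $b$, and $0\le\eta_k\le\max_ix_i^+$, so $\eta_k\in E$. Since $T$ preserves order and $T0=0$, the vector $(T\eta_k)_k$ is admissible for $(Tx_i)_i$ almost everywhere. Applying nonexpansiveness to each term of $\mathcal E$, we get

$$\int H_t((Tx_i)_i)\le\int\mathcal E((T\eta_k)_k)\le\int\mathcal E((\eta_k)_k)=\int H_t((x_i)_i).\qquad□$$

**Lemma 2.5.** *Let $p\ge2$, let $T$ be as in Lemma 2.4, and let $w_1,\dots,w_N\ge0$. Then*

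$$\int_\Omega\int_0^\infty\max_iw_i(Tx_i-c)^+c^{p-2}\,dc\,d\mu\le\int_\Omega\int_0^\infty\max_iw_i(x_i-c)^+c^{p-2}\,dc\,d\mu<\infty.$$

*Proof.* Finiteness follows from $\max_i x_i^+\in E$. Discard the zero weights, and put $t(\tau)=(\tau+1/w_i)_i$ for $\tau\ge0$. Given $\xi\in\mathbb R^N$, consider the region

$$R=\{(b,c)\in(0,\infty)^2:\ c+b/w_i<\xi_i\text{ for some }i\}.$$

Integrating first in $b$ and first in $c$, respectively, we find that

$$\iint_Rc^{p-2}\,db\,dc=\int_0^\infty\max_iw_i(\xi_i-c)^+c^{p-2}\,dc=:\Psi(\xi),\qquad\iint_R1_{\{c>\tau b\}}b^{p-2}\,db\,dc=H_{t(\tau)}(\xi).$$

If $p=2$, then $\Psi=H_{t(0)}$. If $p>2$, then $c^{p-2}=(p-2)b^{p-2}\int_0^{c/b}\tau^{p-3}\,d\tau$, so

$$\Psi(\xi)=(p-2)\int_0^\infty H_{t(\tau)}(\xi)\,\tau^{p-3}\,d\tau.\tag{2.7}$$

Lemma 2.4 and Tonelli's theorem finish the proof. □

## 3. Main results

We begin with a theorem that covers explicit and implicit schemes together.

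**Theorem 3.1.** *Let $2\le p<\infty$. Let $T:E\to E$ be order preserving and nonexpansive with $F(T)\neq\emptyset$. Let $f:E\to E$ be an order preserving $\kappa$-contraction, and let $1\le\sigma<p(1-\kappa)$. Let $x_n\in E$ and $\lambda_n>0$ for $n\ge0$. Assume that for each $n\ge1$ there is $n'\in\{n-1,n\}$ such that*

$$\lambda_{n'}(x_n-Tx_{n'})=f(x_{n'})-x_n,\qquad\lambda_n-\lambda_{n'}\le\sigma.\tag{3.1}$$

(i) *With $\ell=1+(\lambda_0-\sigma)^+$, every $z\in F(T)$ satisfies*

$$\Big\|\sup_n(x_n-z)^\pm\Big\|\le\frac{p}{p(1-\kappa)-\sigma}\,\big\|(f(z)-z)^\pm\vee\ell(x_0-z)^\pm\big\|.$$

(ii) *If $\lambda_n\to\infty$, then $x_n\to z(F(T),f)$ in order.*

*Proof.* By translation we may assume that $z=0$, where $z=z(F(T),f)$ in (ii). The hypotheses are preserved on passing to $-T(-\,\cdot)$, $-f(-\,\cdot)$ and $-x_n$. It therefore suffices to treat positive parts.

Fix $K\ge0$, and put $w_n=(\lambda_n-K)^+$ and $\theta_n=w_n/\lambda_n\in[0,1]$. For $c>0$, define

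$$\Phi_N(c)=\max_{0\le n\le N}w_n(x_n-c)^+,\qquad\Gamma_N(c)=\Phi_N(c)-\max_{0\le n\le N}w_n(Tx_n-c)^+.$$

Lemma 2.5 gives

$$\int_\Omega\int_0^\infty\Gamma_N(c)\,c^{p-2}\,dc\,d\mu\ge0.\tag{3.2}$$

Where $\Phi_N(c)=0$, we have $\Gamma_N(c)\le0$. At a point $(\omega,c)$ where $\Phi_N(c)>0$, let $n$ be a maximizing index, so that $w_n>0$ and $x_n>c$. If $n\ge1$, then (3.1) yields

$$\Phi_N(c)=(w_n-w_{n'})(x_n-c)+w_{n'}(Tx_{n'}-c)+\theta_{n'}(f(x_{n'})-x_n).$$

Since $w_n-w_{n'}\le\sigma$ and $\theta_{n'}\le1\le\sigma$, it follows that

$$\Gamma_N(c)\le\sigma(\xi-c)+\theta_{n'}(f(x_{n'})-\xi)\qquad\text{for every }\xi\ge x_n(\omega).\tag{3.3}$$

*Step 1: the maximal inequality.* Take $K=0$, so that all $\theta_n=1$. Put $m=\max_{n\le N}x_n^+$ and $g=f(m)\vee\ell x_0^+$. Then $\Gamma_N(c)\le0$ for $c\ge m$, and

$$\Gamma_N(c)\le\sigma(m-c)+g-m\qquad\text{for }0<c<m.$$

If the maximizing index is positive, this follows from (3.3) and $f(x_{n'})\le f(m)$. If it is zero, it follows from $\lambda_0(x_0-c)\le\sigma(x_0-c)+\ell x_0-x_0$ and $\sigma\ge1$.

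Substituting in (3.2) and integrating in $c$, we obtain $(1-\sigma/p)\|m\|^p\le\int gm^{p-1}\,d\mu$. By Hölder's inequality,

$$(1-\sigma/p)\|m\|\le\|g\|\le\|f(0)^+\vee\ell x_0^+\|+\kappa\|m\|.$$

Letting $N\to\infty$ proves (i). In particular, $x^*=\sup_n|x_n|\in E$.

*Step 2: the upper limit is a fixed point.* Assume that $\lambda_n\to\infty$. The functions $m_k=\sup_{n\ge k}x_n^+$ decrease to $L=\limsup_nx_n^+$, almost everywhere and in norm. For $n>k$, (3.1) gives

$$x_n\le Tm_k+(f(x^*)+x^*)/\lambda_{n'}.$$

Since $Tm_k\ge0$, we get $L\le Tm_k$, and hence $0\le L\le TL$. But $\|TL\|\le\|L\|$, so $TL=L$. Now (2.2) implies

$$\int f(0)L^{p-1}\,d\mu\le0.\tag{3.4}$$

*Step 3: the upper limit vanishes.* Fix $k$ and take $K=\max_{n\le k}\lambda_n$. Wherever $\Phi_N(c)>0$, the maximizing index exceeds $k$. Thus (3.3) gives

$$\Gamma_N(c)\le\sigma(m_k-c)+\theta_{n'}(f(m_k)-m_k)$$

there. In particular, $\Gamma_N(c)\le W1_{\{c<m_k\}}$, where $W=\sigma x^*+f(x^*)^+$. This majorant is independent of $N$ and integrable with respect to $c^{p-2}\,dc\,d\mu$.

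If $c<L(\omega)$, then $\sup_nw_n(x_n(\omega)-c)=\infty$. Hence the maximizing index tends to infinity with $N$, and $\theta_{n'}\to1$. Applying Fatou's lemma for upper limits to (3.2), we find that

$$0\le\int_\Omega\Big[\int_0^L\big(\sigma(m_k-c)+f(m_k)-m_k\big)c^{p-2}\,dc+W\,\frac{m_k^{p-1}-L^{p-1}}{p-1}\Big]d\mu.$$

Let $k\to\infty$ and use (3.4). This gives

$$(1-\sigma/p)\|L\|^p\le\int f(L)L^{p-1}\,d\mu\le\int(f(L)-f(0))L^{p-1}\,d\mu\le\kappa\|L\|^p.$$

Since $\kappa<1-\sigma/p$, we conclude that $L=0$. □

**Corollary 3.2.** *Let $p$, $T$ and $f$ be as in Theorem 3.1. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and*

$$\max\Big\{1,\ \limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)\Big\}<p(1-\kappa).\tag{3.5}$$

*Then, for every $x_0\in E$, the sequence $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ converges in order to $z(F(T),f)$. For (1.2) with $\alpha_n=1/(n+2)$, we also have*

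$$\Big\|\sup_n|x_n-z|\Big\|\le\frac p{p-1}\|u-z\|,\qquad\forall z\in F(T).\tag{3.6}$$

*Proof.* After finitely many terms are discarded, (3.1) holds with $\lambda_n=1/\alpha_n-1$, $n'=n-1$ and a suitable $\sigma$. For (3.6), use Theorem 3.1(i) with $\kappa=0$ and $\sigma=\ell=1$, and add the $p$th powers of the two estimates. □

**Corollary 3.3.** *Let $2\le p<\infty$, and let $G$ be an $m$-accretive operator that has a zero and satisfies the comparison principle. Let $\lambda_n>0$.*

(i) *For $u\in E$ and $z\in G^{-1}(0)$, we have $\big\|\sup_n|J^G_{\lambda_n}u-z|\big\|\le\frac p{p-1}\|u-z\|$.*

(ii) *Let $f:E\to E$ be an order preserving $\kappa$-contraction with $\kappa<1-1/p$. If $\lambda_n\to\infty$, then the solutions of $X_n=J^G_{\lambda_n}f(X_n)$ converge in order to $z(G^{-1}(0),f)$.*

*Proof.* In (i), let $f\equiv u$. For $0<\varepsilon<\lambda_n$, put $T=J^G_\varepsilon$ and $y_n=X_n+\frac\varepsilon{\lambda_n}(f(X_n)-X_n)$. Then

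$$Ty_n=X_n,\qquad(\lambda_n/\varepsilon-1)(y_n-Ty_n)=f(Ty_n)-y_n.\tag{3.7}$$

This is (3.1) with $n'=n$, $\sigma=1$ and the contraction $f\circ T$. The term with index zero is unconstrained, and we take it to be $z$.

For (i), apply Theorem 3.1(i) to finitely many $y_n$, let $\varepsilon\to0$, and use monotone convergence. For (ii), take $\varepsilon=1$ and discard the terms with $\lambda_n\le1$. Theorem 3.1(ii) gives $y_n\to z(G^{-1}(0),f)$ in order, and the same follows for $X_n=Ty_n$. □

We now turn to the splitting algorithm, with variable parameters and errors.

**Theorem 3.4.** *Let $2\le p<\infty$ and let $C\subset E$ be nonempty, closed and convex. Let $A:C\to E$ be $\alpha$-inverse strongly accretive, and let $B$ be $m$-accretive with $D(B)\subset C$. Assume that $A+B$ has a zero and satisfies the comparison principle. Let $f:E\to C$ be an order preserving $\kappa$-contraction with $\kappa<1-1/p$. Let $x_0\in C$, and let $\{x_n\}$ be given by (1.1), where:*

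1. *$\alpha_n>0$, $\beta_n\ge0$, $\inf\gamma_n>0$ and $\alpha_n+\beta_n+\gamma_n=1$;*
2. *$\inf r_n>0$ and $r_n\le2\alpha/(p-1)$;*
3. *$(n+1)^\theta\alpha_n$ lies between two positive constants, for some $\theta\in(0,1)$;*
4. *$|\alpha_{n+1}/\alpha_n-1|+|\gamma_{n+1}-\gamma_n|+|r_{n+1}-r_n|=O(1/n)$;*
5. *$\sum\alpha_n^{-1/p}\|e_n\|<\infty$.*

*Then $\sup_n|x_n|\in L_p$, and $\{x_n\}$ converges almost everywhere to $z=z((A+B)^{-1}(0),f)$.*

*Proof.* Below, $c$ and $K$ denote positive constants that may change from line to line. By Lemma 2.3, the mapping $U_n=\alpha_nf+\beta_nI+\gamma_nS_{r_n}$ of $C$ has Lipschitz constant at most $q_n=1-(1-\kappa)\alpha_n$.

*Step 1: removing the errors.* Let $\tilde x_0=x_0$ and $\tilde x_{n+1}=U_n\tilde x_n$. Then

$$\|x_n-\tilde x_n\|\le\sum_{k<n}\|e_k\|\,Q_{k,n},\qquad Q_{k,n}=\prod_{k<j<n}q_j\le e^{-c(n^{1-\theta}-(k+1)^{1-\theta})}.$$

Comparison with an integral gives $\sum_{n>k}Q_{k,n}^p=O((k+1)^\theta)=O(1/\alpha_k)$. By Minkowski's inequality and condition 5, $\sum_n\|x_n-\tilde x_n\|^p<\infty$. Hence $x_n-\tilde x_n\to0$ in order, and we may assume that $e_n=0$.

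*Step 2: the increments.* The sequence is bounded, because $\|x_{n+1}-z\|\le q_n\|x_n-z\|+\alpha_n\|f(z)-z\|$. Put $v_n=S_{r_n}x_n$ and

$$\Delta_n=x_{n+1}-x_n=\alpha_n(f(x_n)-x_n)+\gamma_n(v_n-x_n).\tag{3.8}$$

Then $\|v_n-x_n\|\le K(\alpha_n+\|\Delta_n\|)$. Moreover,

$$(U_{n+1}-U_n)x_n=(\alpha_{n+1}-\alpha_n)(f(x_n)-x_n)+(\gamma_{n+1}-\gamma_n)(v_n-x_n)+\gamma_{n+1}(S_{r_{n+1}}x_n-v_n).$$

From (2.4) and condition 4, we get

$$\|\Delta_{n+1}\|\le q_{n+1}\|\Delta_n\|+\frac Kn(\alpha_n+\|\Delta_n\|).$$

Since $n\alpha_n\to\infty$, the numbers $a_n=n\|\Delta_n\|$ satisfy $a_{n+1}\le(1-c\alpha_n)a_n+K\alpha_n$ for large $n$. They are therefore bounded, and

$$\|\Delta_n\|=O(1/n),\qquad\|v_n-x_n\|=O(\alpha_n).\tag{3.9}$$

*Step 3: comparison with the resolvents of the sum.* Put $\lambda_n=\gamma_nr_n/\alpha_n$, and let $X_n=J^{A+B}_{\lambda_n}f(X_n)$. By Corollary 3.3, $X_n\to z$ in order. By (3.8) and (3.9), there are $b_n\in Bv_n$ and $b_n^*\in BX_n$ such that

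$$\lambda_n(Ax_n+b_n)=f(v_n)-v_n+\rho_n,\qquad\lambda_n(AX_n+b_n^*)=f(X_n)-X_n,$$

where $\|\rho_n\|=O(\alpha_n+1/(n\alpha_n))$. Subtract these equations and pair with $\mathfrak J(v_n-X_n)$. Writing $d_n=\|v_n-X_n\|$ and using the accretivity of $B$, we obtain

$$(1-\kappa)d_n^2\le\|\rho_n\|d_n-\lambda_n\langle Ax_n-AX_n,\mathfrak J(v_n-X_n)\rangle.$$

Since $\mathfrak J$ is Lipschitz and $A$ is inverse strongly accretive,

$$\langle Ax_n-AX_n,\mathfrak J(v_n-X_n)\rangle\ge\alpha\|Ax_n-AX_n\|^2-K\|Ax_n-AX_n\|\,\|v_n-x_n\|\ge-\frac{K^2}{4\alpha}\|v_n-x_n\|^2.$$

Thus $(1-\kappa)d_n^2\le\|\rho_n\|d_n+O(\alpha_n)$. It follows that $D_n=x_n-X_n$ satisfies

$$\|D_n\|=O(n^{-\delta}),\qquad\delta=\min\{\theta/2,1-\theta\}>0.$$

*Step 4: from norms to pointwise values.* By (2.1) and condition 4,

$$(1-\kappa)\|X_{n+1}-X_n\|\le|1-\lambda_{n+1}/\lambda_n|\,\|f(X_n)-X_n\|=O(1/n).$$

Hence $\|D_{n+1}-D_n\|=O(1/n)$, and Hölder's inequality gives

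$$\sum_{n\ge1}\int\big||D_{n+1}|^p-|D_n|^p\big|\,d\mu\le K\sum_{n\ge1}n^{-1-\delta(p-1)}<\infty.$$

So $|D_n|^p$ has an integrable majorant and converges almost everywhere. The limit is zero because $\|D_n\|\to0$. Therefore $x_n=X_n+D_n\to z$ in order. □

Next, we show that the restriction $p\ge2$ is necessary.

**Theorem 3.5.** *Let $1<p<2$ and $E=L_p(-1,1)$. Let $\alpha_n,\beta_n,\gamma_n,r_n$ be any parameters as in Lemma 2.2. There is a Lipschitz $m$-accretive operator $B:E\to E$ that has a zero, satisfies the comparison principle, and has the following property. The sequence (1.1), with $A=0$, $f\equiv0$, $x_0=0$ and $e_n=0$, converges in norm, but*

$$\limsup_{n\to\infty}x_n(\omega)=+\infty\qquad\text{for almost every }\omega\in(0,1).$$

*Likewise, $\limsup_kJ^B_{\lambda_k}0=+\infty$ almost everywhere on $(0,1)$ for some $\lambda_k\to\infty$.*

*Proof.* List the half-open dyadic subintervals of $[0,1)$ of generations $m=1,2,\dots$ as $I_1,I_2,\dots$. If $I_k$ has length $\delta_k=2^{-m}$, put $h_k=m$. Since $1/(p-1)>1$,

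$$S:=\sum_k(\delta_kh_k^p)^{1/(p-1)}=\sum_m2^m(2^{-m}m^p)^{1/(p-1)}<\infty.\tag{3.10}$$

Define

$$a_1=1,\qquad\rho_k=(\delta_kh_k/a_k)^{1/(p-1)},\qquad a_{k+1}=a_k+\rho_kh_k.$$

Then $a_k$ increases to a limit $a\le1+S$. Put $\Omega_0=[-1,0)$, and let $\pi_k:\Omega_0\to I_k$ be the increasing affine bijection.

*Step 1: retractions.* Let

$$C_k=\{y\in E:\ y(\omega)+a_{k+1}\le\rho_k\,y(\pi_k\omega)\text{ for almost every }\omega\in\Omega_0\}.$$

Given $y\in E$ and $\omega\in\Omega_0$, write

$$s=y(\omega)+a_{k+1},\qquad t=\rho_ky(\pi_k\omega),\qquad\nu=\delta_k\rho_k^{-p},\qquad v=\frac{s+\nu t}{1+\nu}.$$

Define $P_ky$ by changing the values at $\omega$ and $\pi_k\omega$ so that $(s,t)$ becomes $(\min\{s,v\},\max\{t,v\})$. Leave $y$ unchanged outside $\Omega_0\cup I_k$. Then $P_k$ preserves order and $F(P_k)=C_k$.

This map of the $(s,t)$-plane is the identity on $\{s\le t\}$ and the averaging map $(s,t)\mapsto(v,v)$ on $\{s\ge t\}$. Both pieces are nonexpansive for the norm $(|s|^p+\nu|t|^p)^{1/p}$, the second by Jensen's inequality. Splitting segments at the diagonal shows that the whole map is nonexpansive. Since

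$$\int_{\Omega_0\cup I_k}|y-\tilde y|^p=\int_{\Omega_0}\big(|s-\tilde s|^p+\nu|t-\tilde t|^p\big),$$

the mapping $P_k$ is nonexpansive on $E$. All the $P_k$ fix $z=-a1_{\Omega_0}$.

*Step 2: finite sums.* Let $\varepsilon_1=1/2$ and $0<\varepsilon_{k+1}\le\varepsilon_k/2$; the values are chosen in Step 3. Put

$$B_k=\sum_{j\le k}\varepsilon_j(I-P_j),\qquad B=\sum_{j\ge1}\varepsilon_j(I-P_j).$$

The series converges because $\|y-P_jy\|\le2\|y-z\|$.

Each of these operators has the form $I-P$, where $P$ is a convex combination of $I$ and the $P_j$. Hence it is Lipschitz and $m$-accretive, and it vanishes at $z$. It satisfies the comparison principle, since its resolvent at $u$ is obtained by iterating $x\mapsto(u+\lambda Px)/(1+\lambda)$.

As the $P_j$ share the fixed point $z$, strict convexity of $E$ gives $B_k^{-1}(0)=C_1\cap\dots\cap C_k$. We claim that

$$z(B_k^{-1}(0),0)=y_k:=-a_k1_{\Omega_0}+h_k1_{I_k}.\tag{3.11}$$

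For $j<k$, we have $y_k\in C_j$, because $a_{j+1}\le a_k$ and $y_k\ge0$ on $[0,1)$. Also, $y_k$ satisfies the constraint of $C_k$ with equality. Thus, for $y\in C_k$, the function $g=y-y_k$ satisfies $g(\omega)\le\rho_kg(\pi_k\omega)$. With $\psi(t)=|t|^{p-2}t$, the identity $\delta_kh_k=a_k\rho_k^{p-1}$ gives

$$\langle-y_k,\mathfrak J_p(g)\rangle=a_k\int_{\Omega_0}\big[\psi(g(\omega))-\psi(\rho_kg(\pi_k\omega))\big]\,d\omega\le0.$$

This is (2.2), and (3.11) follows.

*Step 3: choice of the weights.* Suppose that $\varepsilon_1,\dots,\varepsilon_k$ are chosen, and let $x_n^{(k)}$ be the iterates with $B_k$ in place of $B$. By Lemmas 2.1 and 2.2, there are $n_k\ge k$ and $\lambda_k\ge k$ such that

$$\|x^{(k)}_{n_k}-y_k\|\le2^{-k},\qquad\|J^{B_k}_{\lambda_k}0-y_k\|\le2^{-k}.$$

Whatever the later weights are, all iterates stay in the ball $\|y-z\|\le a$. For $y$ in this ball and $v=J_r^By$, we have $v=J_r^{B_k}(y-r(B-B_k)v)$. Hence $\|J_r^By-J_r^{B_k}y\|\le4ar\varepsilon_{k+1}$, and so

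$$\|x_{n_k}-x^{(k)}_{n_k}\|\le4a\varepsilon_{k+1}\sum_{n<n_k}r_n,\qquad\|J^B_{\lambda_k}0-J^{B_k}_{\lambda_k}0\|\le4a\lambda_k\varepsilon_{k+1}.$$

Choose $\varepsilon_{k+1}$ so that both bounds are at most $2^{-k}$.

Now $x_{n_k}-y_k$ and $J^B_{\lambda_k}0-y_k$ have summable norms, so both tend to zero almost everywhere. Each point of $(0,1)$ lies in a dyadic interval of every generation. Hence $\limsup_ky_k=+\infty$ on $(0,1)$. Norm convergence of $\{x_n\}$ follows from Lemma 2.2. □

Taking $\beta_n=\gamma_n=(1-\alpha_n)/2$ and $r_n=1$ turns this sequence into (1.2) for $T=(I+J_1^B)/2$. Thus Corollary 3.2 also fails for every $p<2$, whatever sequence $\alpha_n\to0$ with $\sum\alpha_n=\infty$ is used.

The size of the failure can be determined up to a constant factor.

**Theorem 3.6.** *Let $1<p<2$. Let $c_p(N)$ be the least constant such that*

$$\Big\|\max_{i\le N}|J^G_{\lambda_i}u-z|\Big\|\le c_p(N)\|u-z\|$$

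*for all spaces $E=L_p(\mu)$, all $m$-accretive $G$ satisfying the comparison principle, all $z\in G^{-1}(0)$ and $u\in E$, and all $\lambda_1,\dots,\lambda_N>0$. Then*

$$\tfrac12N^{2/p-1}\le c_p(N)\le\Big(4^p+\frac8{p-1}\Big)^{1/p}N^{2/p-1}.$$

*Proof.* For the lower bound, repeat the preceding construction with $N$ disjoint intervals of length $1/N$ and with $h_k=N^{2/p-1}$. The sum $S$ in (3.10) is now $1$, so $\|z\|\le2$. The resolvents $J^B_{\lambda_k}0$ can be made arbitrarily close to the $y_k$, and $\max_k(y_k-z)=N^{2/p-1}$ on $(0,1)$.

For the upper bound, assume that $z=0$. By (3.7), with $\varepsilon\to0$, it suffices to treat solutions of

$$y_i-Ty_i=t_i^{p-1}(u-y_i),\qquad t_i>0,$$

where $T$ is as in Lemma 2.4. Put $\varphi(b)=\max_i(y_i-bt_i)^+$, and let $i=i(\omega,b)$ be the least maximizing index where $\varphi(b)>0$. Then, pointwise,

$$H_t((y_i)_i)-H_t((Ty_i)_i)\le\int_{\{\varphi>0\}}(u-y_i)(bt_i)^{p-2}t_i\,db.\tag{3.12}$$

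Fix $\omega$. The function $\varphi$ decreases from $m=\max_iy_i^+$ to $0$. Each index $i$ that occurs is used on an interval, where $\varphi'=-t_i$. Let $d_i$ be the decrease of $\varphi$ on that interval. Since $0<p-1<1$, the integral of $(bt_i)^{p-2}t_i$ over the interval is at most $d_i^{p-1}/(p-1)$.

The integrand in (3.12) is positive only where $0<\varphi\le y_i<u$. The corresponding $d_i$ have sum at most $u^+$. By Hölder's inequality, these intervals contribute at most $N^{2-p}(u^+)^p/(p-1)$.

If $m>4u^+$, then on $\{\varphi>m/2\}$ we have $y_i-u\ge m/4$ and $bt_i\le m$. This set contributes at most $-(m/4)m^{p-2}(m/2)=-m^p/8$.

The left side of (3.12) has nonnegative integral, by Lemma 2.4. Therefore

$$\|m\|^p\le4^p\|u^+\|^p+\int_{\{m>4u^+\}}m^p\,d\mu\le\Big(4^p+\frac{8N^{2-p}}{p-1}\Big)\|u^+\|^p.$$

Adding the same estimate for negative parts completes the proof. □

**Remark 3.7.** For constant $f$, the bound $p$ in (3.5) is sharp. If $T$ is linear and $\alpha_n=a/(n+1+a)$ with $0<a\le1$, then (1.2) gives the $(C,a)$ means, and (3.5) reads $ap>1$. Déniel [4] showed that almost everywhere convergence can fail when $ap=1$. The constant in (3.6) is also sharp, since for the shift on $\ell_p(\mathbb Z)$ that estimate contains Hardy's inequality.

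**Remark 3.8.** For $p=2$, order preservation of $T$ cannot be omitted from Corollary 3.2, by Burkholder's linear example [3]. We have not determined whether it can be omitted for $p>2$, or whether Theorem 3.4 holds for all $\kappa<1$.

## 4. Applications

We first give a pointwise counterpart of the application in [2]. A mapping $T$ is *$\alpha$-strictly pseudocontractive* if $I-T$ is $\alpha$-inverse strongly accretive.

**Theorem 4.1.** *Let $2\le p<\infty$, and let $T:E\to E$ be order preserving and $\alpha$-strictly pseudocontractive with $F(T)\ne\emptyset$. Let $f$ and the parameters be as in Theorem 3.4, with $C=E$. Then, for every $x_0\in E$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big((1-r_n)x_n+r_nTx_n\big)$$

*converges in order to a fixed point of $T$.*

*Proof.* Take $A=I-T$ and $B=0$. For $0<r\le\min\{1,2\alpha/(p-1)\}$, the contraction (2.5) preserves order in both $x$ and $u$. Hence $A+B$ satisfies the comparison principle, and Theorem 3.4 applies. □

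The maximal inequality also controls resolvents with small parameter, even when the operator has no zero.

**Theorem 4.2.** *Let $2\le p<\infty$, and let $G$ be $m$-accretive and satisfy the comparison principle. If $u\in\overline{D(G)}$ and $0<\lambda_n\to0$, then $J^G_{\lambda_n}u\to u$ in order.*

*Proof.* Take $z\in D(G)$ and $v\in Gz$. The operator $G'=G-v$ is $m$-accretive, satisfies the comparison principle, and has the zero $z$. Since $J^G_\lambda u=J^{G'}_\lambda(u-\lambda v)$, we have

$$J^{G'}_\lambda(u-\varepsilon|v|)\le J^G_\lambda u\le J^{G'}_\lambda(u+\varepsilon|v|),\qquad0<\lambda\le\varepsilon.$$

Corollary 3.3(i) gives

$$\Big\|\sup_{n:\,\lambda_n\le\varepsilon}|J^G_{\lambda_n}u-z|\Big\|\le\frac{2p}{p-1}\big(\|u-z\|+\varepsilon\|v\|\big).$$

In particular, the sequence is dominated. Letting $\varepsilon\to0$, we obtain

$$\Big\|\limsup_n|J^G_{\lambda_n}u-u|\Big\|\le\Big(1+\frac{2p}{p-1}\Big)\|u-z\|.$$

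Since $z\in D(G)$ can be chosen arbitrarily close to $u$, the left side is zero. □
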